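# Solving Heated Oil Pipeline Problems with Friction Heat Via a Fully Polynomial Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heated oil pipeline problem asks for the cheapest safe way to run the pumps and furnaces of a crude oil line. Yang, Huang, Dai and Li proved that a convex relaxation is equivalent to its continuous version, and derived a finite branch-and-bound algorithm. They assumed constant friction heat, convex friction and constant efficiencies, and left the other cases open. This paper extends their equivalence to variable friction heat, nonconvex monotone friction and nonlinear efficiencies. Friction heat alone makes the continuous problem NP-hard, so an exact relaxation cannot remain tractable unless P = NP. Nevertheless, we give a fully polynomial approximation scheme for the extended mixed integer model. It satisfies every constraint exactly and costs at most $1+\varepsilon$ times the optimum. Each furnace may also have a start-up cost or a load limit. If it may have both, no such scheme exists unless P = NP.

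## 1. Introduction

Waxy crude oil must be pumped and heated on its way through a pipeline. Warmer oil needs less pumping but more fuel, and the work done against friction warms the oil in turn. The heated oil pipeline (HOP) problem is to choose the cheapest pump and furnace settings that keep pressure and temperature within their limits.

Work on the isothermal problem goes back to Gopal (1980). Yang et al. (2019), who review the earlier literature, formulated the HOP problem as a mixed integer nonlinear program (MINLP) and showed that it is NP-hard. Their Theorem 1 states that, after preprocessing, its nonconvex and convex continuous relaxations have the same value. This leads to a globally optimal branch-and-bound algorithm, whose only stated bound is the exponential number of possible nodes. They closed by asking about variable friction heat, more general friction functions and nonlinear efficiencies. Later, Yuan et al. (2023) treated a detailed industrial model with a genetic algorithm. We know of no polynomial time approximation guarantee for the HOP problem, even in the original model.

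Fully polynomial time approximation schemes (FPTASs) are known for serial problems with one state variable. Examples are lot sizing (van Hoesel and Wagelmans 2001, Chubanov et al. 2006) and monotone or convex dynamic programs (Halman et al. 2014). From the first of these papers we take the idea of indexing a dynamic program by the money spent. A heated pipeline, however, has two continuous states, and related programs with two states can be inapproximable in the value oracle model (Halman and Nannicini 2019). Moreover, an arbitrarily small rounding error in temperature can force an extra pump to start or destroy feasibility.

This paper makes four contributions.

1. We show that friction heat makes the HOP problem NP-hard even without integer variables. The direct extension of the convex relaxation has a gap (Proposition 1 and Example 1).
2. We give a relaxation that stays exact with friction heat and nonconvex friction. Its preprocessing does not depend on the pumps (Theorem 1).
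3. As the main result, we replace finite termination by an FPTAS with exact feasibility for the extended model (Theorems 2 and 3). The key tool is a temperature grid whose size bound does not depend on the prices or the temperature ranges.
4. We show that our condition on the furnaces cannot be dropped (Proposition 3).

Section 2 presents the model, Section 3 the relaxation and Section 4 the algorithm. Section 5 concludes. Proofs are in the Appendix.

## 2. The Extended Model with a Complexity Analysis

### 2.1. Problem Description, Assumptions and Notation

There are $n+1$ stations. Pipe $j$ joins stations $j$ and $j+1$ and has $N_j\ge1$ segments. Put $M=\sum_jN_j$.

Let $T_{jr}$ and $H_{jr}$ be the temperature and head after segment $r$, where $r=0$ denotes the outlet of station $j$. Write
$$u_j=T_{j0},\qquad t_{j+1}=T_{jN_j},\qquad h_{j+1}=H_{jN_j}.$$
The first inlet values $t_1,h_1$ are given. Station $j$ adds head $p_j$ at cost $c_j$, and raises the temperature by $d_j$ at cost $\psi_j(d_j)$. Let $F_{jr}$ be the friction loss of a segment and $\Delta Z_{jr}$ its elevation difference.

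The problem (HOP) is to minimize $C=\sum_{j=1}^n\big(c_j+\psi_j(d_j)\big)$ subject to

$$F_{jr}=f_{jr}(\theta_{jr}),\qquad \theta_{jr}=\tfrac13T_{j,r-1}+\tfrac23T_{jr},\tag{1}$$
$$T_{jr}=a_{jr}T_{j,r-1}+b_{jr}+k_{jr}F_{jr},\tag{2}$$
$$H_{jr}=H_{j,r-1}-F_{jr}-\Delta Z_{jr},\tag{3}$$
$$H_{j0}\le h_j+p_j,\qquad (p_j,c_j)\in\mathcal P_j,\tag{4}$$
$$u_j=t_j+d_j,\qquad d_j\ge0,\qquad \psi_j(d_j)<\infty,\tag{5}$$
$$\underline H_{jr}\le H_{jr}\le\overline H_{jr},\tag{6}$$
$$u_j\text{ and }t_{j+1}\text{ lie in given compact intervals.}\tag{7}$$

Here $1\le j\le n$ and $1\le r\le N_j$, and (6) also applies to $r=0$. The inequality in (4) represents the pressure regulator. A solution is called a *scheme*, and $C^*$ denotes the optimal value.

The data satisfy $0<a_{jr}\le1$ and $k_{jr}\ge0$. For a segment of length $L$ and cooling rate $\alpha$, the axial temperature drop formula gives
$$a=e^{-\alpha L},\qquad b=(1-a)T_g,\qquad k=\frac{g}{c}\cdot\frac{1-a}{\alpha L},$$
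where $T_g$ is the ground temperature, $g$ is gravity and $c$ is the specific heat.

The model of Yang et al. (2019) is the following special case:

- The friction heat is a constant absorbed in $b$, so $k=0$.
- Each $f_{jr}$ is convex and nonincreasing, and each $\psi_j$ is linear.
- The pump head is $p=xH^{CP}+\Delta H^{SP}$, with bounded integers $x,y\ge0$ and $y\underline H^{SP}\le\Delta H^{SP}\le y\overline H^{SP}$. Its cost is linear in $x$ and $\Delta H^{SP}$. We call these *standard pumps*.

**Assumption 1.** Each $\mathcal P_j\subset\mathbb R\times\mathbb R_+$ is compact and contains $(0,0)$. Each $\psi_j:\mathbb R_+\to[0,\infty]$ is nondecreasing and lower semicontinuous, has bounded sublevel sets, and satisfies $\psi_j(0)=0$.

Thus pumps may be of different types and have nonlinear efficiencies. A furnace with free fuel is covered by giving it a redundant load limit. The largest head and temperature rise that a budget $q\ge0$ buys are
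$$P_j(q)=\max\{p:(p,c)\in\mathcal P_j,\ c\le q\},\qquad E_j(q)=\max\{d:\psi_j(d)\le q\}.$$

**Assumption 2.** Each $f_{jr}:\mathbb R\to\mathbb R$ is continuous and nonincreasing. It consists of at most $N^F$ given pieces, each convex or concave, and
$$k_{jr}|f_{jr}(\theta)-f_{jr}(\theta')|\le2a_{jr}|\theta-\theta'|.$$

The last condition is void when $k=0$, and holds for short segments if the friction per unit length is Lipschitz. It ensures that oil which enters a segment warmer also leaves it warmer. Only the operating range of $f_{jr}$ matters, so it may be extended affinely outside that range.

Assumptions 1 and 2 are in force throughout. By compactness, a feasible instance has an optimal scheme. The approximation algorithm needs one more condition.

**Assumption 3.** There is $\kappa\ge1$ such that, for every $j$ and $\delta>0$, the increments $g_i=E_j(i\delta)-E_j((i-1)\delta)$ satisfy
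$$g_i\le\kappa\max\{g_{i'},g_{i''}\}\qquad\text{whenever }1\le i'<i<i''.$$

**Remark 1.** If each $E_j$ is convex or concave, the increments are monotone and $\kappa=1$. This covers linear fuel costs, with either a start-up cost or a load limit at each furnace.

For nonlinear efficiency, let $\psi_j(d)=\sigma+\int_0^d\gamma$ for $0<d\le D$, and $\psi_j(d)=\infty$ for $d>D$. Suppose $0<\gamma_0\le\gamma(\cdot)\le\kappa\gamma_0$. Then Assumption 3 holds if $\sigma=0$ or $D=\infty$. Indeed, every increment is at most $\delta/\gamma_0$. If $g_i>0$, then all earlier increments (when $\sigma=0$) or all later ones (when $D=\infty$) are at least $\delta/(\kappa\gamma_0)$. No comparison between different furnaces is needed.

### 2.2. A Complexity Analysis

The hardness proved by Yang et al. (2019) comes from the integer variables. Friction heat is a second source of hardness.

**Proposition 1.** (HOP) is NP-hard even without pumps, with linear fuel costs, and with identical segments whose friction is convex, strictly decreasing and has two linear pieces.

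For $k=0$, their theorem reduces such instances to linear programming. For $k>0$, no exact relaxation can be built and solved in polynomial time unless P = NP. Their particular relaxation fails already for two pipes.

**Example 1.** Take two level pipes of one segment each, with $a=\frac12$, $b=0$, $k=1$ and
$$f(\theta)=2+\max\{-\tfrac34(\theta-16),\,-\tfrac38(\theta-16)\}.$$
The value of $k>0$ only fixes the unit of head. There are no pumps, $t_1=13$, $h_1=4$, and heads lie in $[0,4]$. Let $u_1\in[19,27]$ and $u_2=22$, and let inlet temperatures lie in $[0,30]$. The fuel costs are $\psi_1(d)=d$ and $\psi_2(d)=3d$.

The proof of Proposition 1, with $m=1$, shows that $C^*=36$ and that $u_1=27$ is feasible. Hence the upper bounds on the outlet temperatures are attained, as the earlier equivalence theorem requires. Now relax (1) to $F\ge f(\theta)$. Then $u_1=27$, with $F=2$ in both pipes, is feasible and costs $14+3(22-15.5)=33.5$. The fictitious friction supplies free heat.

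## 3. A Relaxation and Its Equivalence to the Model

### 3.1. A Relaxation of the Head Balance

Example 1 suggests allowing extra loss in the head balance while keeping the true friction in the heat balance.

**Lemma 1.** For each $u=T_{j0}$, equations (1) and (2) have a unique solution. The functions $T_{jr}(u)$ and $\theta_{jr}(u)$ are continuous increasing bijections of $\mathbb R$. The functions $F_{jr}(u)$ are continuous and nonincreasing.

Put $\tau_j(u)=T_{jN_j}(u)$ and $\Phi_{jr}(u)=\sum_{s=1}^r(F_{js}(u)+\Delta Z_{js})$, and define
$$A_j(u)=\max_{0\le r\le N_j}\{\underline H_{jr}+\Phi_{jr}(u)\},\qquad B_j(u)=\min_{0\le r\le N_j}\{\overline H_{jr}+\Phi_{jr}(u)\},$$
$$\Gamma_j(u,y)=\min\{y,B_j(u)\}-\Phi_{jN_j}(u).$$
Under (3), the bounds (6) say that $A_j(u_j)\le H_{j0}\le B_j(u_j)$. The value $\Gamma_j(u,y)$ is the head delivered when $y$ is available and the regulator is used as little as possible.

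For $j=n,\dots,1$, starting with $\bar u_{n+1}=\infty$, let
$$U_j=\{u:\ (u,\tau_j(u))\text{ satisfies (7)},\ A_j(u)\le B_j(u),\ \tau_j(u)\le\bar u_{j+1}\},\qquad \bar u_j=\max U_j.\tag{8}$$

**Lemma 2.** Each $U_j$ is empty or a compact interval. Every feasible scheme has $u_j\in U_j$ for all $j$. The function $A_j$ is nonincreasing, and $\Gamma_j$ is nondecreasing in both arguments.

If some $U_j$ is empty or $t_1>\bar u_1$, then (HOP) is infeasible. We assume from now on that neither happens. The relaxation (HOPr) is obtained from (HOP) by adding $u_j\in U_j$ and replacing (3) by
$$H_{jr}\le H_{j,r-1}-F_{jr}-\Delta Z_{jr}.$$

### 3.2. The Equivalence

Given pump settings $(p_j,c_j)$ and rises $d_j\ge0$ of finite cost, consider the system
$$u_j\in U_j,\quad u_j\le t_j+d_j,\quad t_{j+1}=\tau_j(u_j),\quad h_j+p_j\ge A_j(u_j),\quad h_{j+1}\le\Gamma_j(u_j,h_j+p_j).\tag{9}$$
It allows both heat and head to be discarded. The *forward pass* starts from $(\hat t_1,\hat h_1)=(t_1,h_1)$, sets
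$$\hat u_j=\min\{\bar u_j,\hat t_j+d_j\},\qquad \hat H_{j0}=\min\{B_j(\hat u_j),\hat h_j+p_j\},\tag{10}$$
and follows (1)–(3) along each pipe.

**Lemma 3.** Every feasible solution of (HOPr) satisfies (9). Conversely, if (9) has a solution, the forward pass gives a feasible scheme of (HOP) with the same pump settings and with rises $\hat d_j\le d_j$.

**Theorem 1.** (HOP) and (HOPr) have the same feasible decisions $(p,c,d)$, and hence the same optimal value. This holds for arbitrary sets $\mathcal P_j$, with the same intervals $U_j$.

**Remark 2.** Backward tightening of temperatures, and moving the extra loss into the regulators, are ideas of Yang et al. (2019). Theorem 1 contains their equivalence theorem. Their hypothesis makes the given upper bound on $u_j$ equal to $\bar u_j$. Their relaxation implies (7) and $\underline H_{js}+\Phi_{js}\le\overline H_{jr}+\Phi_{jr}$ for $r\le s$. The other conditions in (8) hold at $\bar u_j$ and persist when $u$ decreases. So $u_j\in U_j$ is automatic in their setting.

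For convex friction, the remaining nonconvexity has a simple form.

**Proposition 2.** Suppose all $f_{jr}$ and $\mathcal P_j$ are convex and all $\psi_j$ are linear. With the inlet temperatures as the only temperature variables, (HOPr) minimizes a separable concave function over a convex set. The objective is linear if all $k_{jr}=0$.

## 4. The Approximation Algorithm and Solution Techniques

### 4.1. The Approximation Algorithm

Let $0<\varepsilon\le1$. Let $\overline C>0$ be a number with $C^*\le\overline C$ if the instance is feasible. For example, one may add up the largest possible pump and furnace costs of the stations.

A *round* with guess $\beta>0$ uses the money unit $\delta$ and the number of units $\Lambda$ given by
$$\delta=\frac{\varepsilon\beta}{6n},\qquad \Lambda=\lceil6n/\varepsilon\rceil+3n.$$
It builds the grids $G_j\subset U_j$ of Section 4.2. Set $G_0=\{t_1\}$, $\tau_0(t_1)=t_1$ and $V_0(t_1,s)=h_1$. For $j=1,\dots,n$, $v\in G_j$ and $s=0,\dots,\Lambda$, it then computes
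$$W_j(v,s)=\max\{V_{j-1}(v',s-l):\ v'\in G_{j-1},\ 0\le l\le s,\ v\le\tau_{j-1}(v')+E_j(l\delta)\},\tag{11}$$
$$V_j(v,s)=\max\{\Gamma_j(v,y):\ 0\le i\le s,\ y=W_j(v,s-i)+P_j(i\delta)\ge A_j(v)\}.\tag{12}$$
Here $i,l$ are integers and $\max\emptyset=-\infty$. Heads are never rounded.

The round *fails* if $V_n\equiv-\infty$. Otherwise it takes the least $s$ for which some $V_n(v,s)$ is finite and traces back the maximizers $i_j,l_j$. It returns the forward pass for $p_j=P_j(i_j\delta)$ and $d_j=E_j(l_j\delta)$.

**Algorithm 1.**

1. Compute (8). If some $U_j$ is empty or $t_1>\bar u_1$, report infeasibility. Otherwise compute the slope tables of Section 4.2.
2. Run the forward pass with $p_j=P_j(0)$ and $d_j=E_j(0)$. If the result is feasible, return it.
3. Run rounds with $\beta=\overline C,\overline C/2,\overline C/4,\dots$ until one fails.
4. Return the cheapest scheme found. If there is none, report infeasibility.

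**Theorem 2.** Suppose Assumptions 1–3 hold. If (HOP) is infeasible, Algorithm 1 reports this. Otherwise it returns a scheme that satisfies (1)–(7) exactly and costs at most $(1+\varepsilon)C^*$.

For general functions we count each of the following as one operation:

- an arithmetic operation or a comparison;
- an evaluation of $f_{jr}$, $E_j$ or $P_j$, the last together with a maximizing pump setting;
- the solution of a monotone scalar equation or inequality built from the $f_{jr}$ or their right derivatives.

The preprocessing of Yang et al. (2019) also solves scalar equations exactly. Below, $K$ is the total size of the slope tables. It satisfies $K=O(N^FM^2)$, and $K=n$ when all $k_{jr}=0$.

**Theorem 3.** Suppose Assumptions 1–3 hold.

(i) Steps 1 and 2 take a number of operations polynomial in $M$ and $N^F$. There is no round if $C^*=0$, at most one if (HOP) is infeasible, and at most $\log_2(\overline C/C^*)+3$ otherwise. Up to logarithmic factors, each round takes
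$$O\big(\kappa Kn^3\varepsilon^{-1}(n^3\varepsilon^{-2}+M)\big)$$
operations.

(ii) Suppose the data are rational, the $f_{jr}$ are piecewise linear and the pumps are standard. Suppose each furnace has a linear fuel cost, with at most one of a start-up cost and a load limit. Then Algorithm 1 runs on a Turing machine in time polynomial in the input length and $1/\varepsilon$.

By Proposition 1, the instances in (ii) cannot be solved exactly in polynomial time unless P = NP.

### 4.2. The Temperature Grids

One extra unit of money at a furnace creates a temperature reserve, which can absorb later rounding. The size of the reserve depends on which furnace created it and on how much it has shrunk since. We therefore carry a grid density along the pipeline, chosen so that the reserve always spans enough grid cells.

A *slope table* for pipe $j$ divides $U_j$ into $K_j\ge1$ consecutive compact intervals $I$. Each has a number $\lambda_I>0$ such that all difference quotients of $\tau_j$ on $I$ lie in $[\lambda_I,(1+1/M)^{N_j}\lambda_I]$. Put $K=\sum_jK_j$.

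**Lemma 4.** Slope tables with $K=O(N^FM^2)$ can be found in a number of operations polynomial in $M$ and $N^F$. If all $k_{jr}=0$, one can take $K=n$.

A *profile* is a function $\mu:\mathbb R\to[0,\infty]$ that is the maximum of finitely many functions $\lambda\mathbf 1_I$. Here $I$ is a compact interval, and $\lambda=\infty$ is allowed only when $I$ is a single point, called a *pole*. We use the convention $\infty\cdot0=0$.

Write $\|\mu\|=\int\mu$, which is finite. For a compact interval $I$, put $\mu[I]=\infty$ if $I$ contains a pole, and $\mu[I]=\int_I\mu$ otherwise. A profile is *unimodal* if all its nonempty superlevel sets are intervals. It has *$m$ peaks* if it is the maximum of at most $m$ unimodal profiles. Define
$$(\mu\oplus\omega)(v)=\max_{x+d=v}\min\{\mu(x),\omega(d)\}.$$
This is the sup-min convolution used to add fuzzy numbers (Zadeh 1975). Part (a) below is a variant of the one-dimensional Brunn–Minkowski inequality.

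**Lemma 5.** Let $\mu$ and $\omega$ be profiles. Then $\mu\oplus\omega$ is a profile, and the following hold.

(a) $(\mu\oplus\omega)[I+I']\ge\min\{\mu[I],\omega[I']\}$ for all compact intervals $I,I'$.

(b) If $\mu$ has $m$ peaks and $\omega$ is unimodal, then $\mu\oplus\omega$ has $m$ peaks and $\|\mu\oplus\omega\|\le\|\mu\|+m\|\omega\|$.

(c) If $\mu$ has $m$ peaks, then at most $m-1$ points cut $\mathbb R$ into closed intervals on each of which $\mu$ is unimodal.

For furnace $j$, put $e_i=E_j(i\delta)$. For $1\le i\le\Lambda$, let $w_i=n/(e_i-e_{i-1})\in(0,\infty]$, and set
$$\bar w_i=\min\Big\{\max_{i'\le i}w_{i'},\ \max_{i''\ge i}w_{i''}\Big\},\qquad \omega_j=\max_i\bar w_i\mathbf 1_{[e_{i-1},e_i]}.$$
Assumption 3 gives $w_i\le\bar w_i\le\kappa w_i$. For every $\lambda$, the indices with $\bar w_i\ge\lambda$ are consecutive. Hence $\omega_j$ is a unimodal profile, and
$$\omega_j[e_{i-1},e_i]\ge n\quad(1\le i\le\Lambda),\qquad \|\omega_j\|\le\kappa n\Lambda.\tag{13}$$

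Starting from $\mu_1^{\rm in}=\infty\cdot\mathbf 1_{\{t_1\}}$, define
$$\mu_j^{\rm out}=\max\big\{(\mu_j^{\rm in}\oplus\omega_j)\mathbf 1_{U_j},\ \infty\cdot\mathbf 1_{\{\bar u_j\}}\big\},\qquad \mu_{j+1}^{\rm in}(\tau_j(x))=\max_I\frac{\mu_j^{\rm out}(x)\mathbf 1_I(x)}{\lambda_I},\tag{14}$$
where $I$ runs over the slope table of pipe $j$. Let $R_j(x)=\int_{-\infty}^x\mu_j^{\rm out}$. The grid $G_j$ consists of the poles of $\mu_j^{\rm out}$ and the points
$$\min\{x:R_j(x)=i\},\qquad i=1,\dots,\lfloor\|\mu_j^{\rm out}\|\rfloor.$$

**Lemma 6.** We have $|G_j|=O(\kappa Kn^2\Lambda)$. Up to logarithmic factors, all the grids can be built in $O(\kappa Kn^3\Lambda+KMn\Lambda)$ operations.

**Lemma 7.** Take a feasible scheme for which $l_j=\lceil\psi_j(d_j)/\delta\rceil+1\le\Lambda$ for all $j$. There are points $v_j\in G_j$, with $v_0=t_1$, such that
$$u_j\le v_j\le\tau_{j-1}(v_{j-1})+E_j(l_j\delta),\qquad j=1,\dots,n.$$

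### 4.3. A Limit on the Furnace Model

Assumption 3 allows start-up costs at some furnaces and load limits at others. It excludes a linear furnace that has both. The next result shows that this exclusion is needed. Its proof adapts the classical argument for the two-dimensional knapsack problem (see Magazine and Chern 1984).

**Proposition 3.** Suppose furnaces with linear fuel costs may have both a start-up cost and a load limit. Then (HOP) has no FPTAS unless P = NP, even with no pumps, no friction heat and linear friction.

## 5. Some Concluding Remarks

Friction heat takes away the convexity behind the equivalence theorem of Yang et al. (2019), but it preserves the order structure. That structure gives an exact relaxation and a fully polynomial approximation scheme, also for nonconvex friction and nonlinear efficiencies.

The results are theoretical. The exponents in Theorem 3 have not been optimized, and we make no claim that Algorithm 1 is faster than branch-and-bound on short pipelines. Continuity and monotonicity of friction are still required. Friction that jumps or increases with temperature, as it may at a change of flow regime, remains open.

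## Appendix. Proofs of the Propositions, Lemmas and Theorems

**Proof of Proposition 1.** We reduce from Partition, which is NP-complete (Garey and Johnson 1979). Given positive rationals $w_1,\dots,w_m$ with sum 1, it asks whether $\sum_i\pm w_i=0$ for some choice of signs.

Use $2m$ copies of the pipe in Example 1, and no pumps. Substitution shows that the solutions of (1) and (2) on one pipe are
$$T_0=22+4y+|y|,\qquad T_1=13+y+\tfrac12|y|,\qquad F=2-y,\qquad y\in\mathbb R.$$
There are no others, by Lemma 1.

Let $t_1=13$ and $h_1=4m$. Let heads lie in $[0,4m]$ and inlet temperatures in $[0,30]$. Station $2i-1$ has fuel price 1 and outlet range $[22-3w_i,22+5w_i]$. Its pipe therefore has a parameter $y_i\in[-w_i,w_i]$. Station $2i$ has price 3 and outlet temperature 22, so its pipe has $F=2$ and ends at temperature 13.

All rises are positive, and the inlet temperature bounds hold. The friction losses are positive and sum to $4m-\sum_iy_i$. Hence the heads can be kept feasible exactly when $\sum_iy_i\ge0$.

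Stations $2i-1$ and $2i$ together cost
$$(9+4y_i+|y_i|)+3(9-y_i-\tfrac12|y_i|)=36+y_i-\tfrac12|y_i|.$$
Thus $C\ge36m-\frac12$. Equality holds exactly when $\sum_iy_i=0$ and $|y_i|=w_i$ for all $i$. ∎

**Proof of Lemma 1.** Consider one segment, with end temperatures $T_0,T_1$. Equations (1) and (2) are equivalent to $F=f(\theta)$ and
$$T_0=\frac{3\theta-2b-2kf(\theta)}{1+2a},\qquad T_1=\frac{3a\theta+b+kf(\theta)}{1+2a}.$$
For $\theta<\theta'$, let $\sigma=(f(\theta)-f(\theta'))/(\theta'-\theta)$. Then $0\le k\sigma\le2a$. The difference quotients of $T_0$ and $T_1$ are $(3+2k\sigma)/(1+2a)$ and $(3a-k\sigma)/(1+2a)$. Both are bounded below by positive constants. So $T_0$ and $T_1$ are continuous increasing bijections of $\theta$, and the claims follow by composition.

For later use, the corresponding difference quotient of the map $T_0\mapsto T_1$ is
$$\chi(\sigma)=\frac{3a-k\sigma}{3+2k\sigma}\in[a/7,\,a],\tag{15}$$
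which is nonincreasing in $\sigma$. ∎

**Proof of Lemma 2.** By Lemma 1, $\Phi_{js}-\Phi_{jr}$ is continuous and nonincreasing for $r\le s$. The condition $A_j\le B_j$ consists of the inequalities $\underline H_{js}+\Phi_{js}\le\overline H_{jr}+\Phi_{jr}$ for all $r,s$. Hence every condition in (8) bounds a continuous monotone function of $u$. With (7), this proves the first claim.

A feasible scheme has $A_j(u_j)\le H_{j0}\le B_j(u_j)$, and $\tau_j(u_j)\le u_{j+1}$ for $j<n$. Backward induction gives $u_j\in U_j$.

The function $A_j$ is a maximum of nonincreasing functions. Finally, $\Gamma_j(u,y)$ is the minimum of $y-\Phi_{jN_j}(u)$ and the functions $\overline H_{jr}-(\Phi_{jN_j}-\Phi_{jr})(u)$, all of which are nondecreasing. ∎

**Proof of Lemma 3.** Summing the relaxed head balance gives, for every $r$,
$$\underline H_{jr}\le H_{jr}\le h_j+p_j-\Phi_{jr}(u_j),\qquad h_{j+1}\le\overline H_{jr}-(\Phi_{jN_j}-\Phi_{jr})(u_j).$$
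These imply the two head inequalities in (9). The other conditions are immediate.

Conversely, suppose (9) holds. We show by induction that $t_j\le\hat t_j\le\bar u_j$ and $h_j\le\hat h_j$. This is true for $j=1$.

If it is true for $j$, then (10) gives $\max\{u_j,\hat t_j\}\le\hat u_j\le\bar u_j$. Hence $\hat u_j\in U_j$ and $0\le\hat d_j\le d_j$, so (5) and (7) hold. Moreover,
$$A_j(\hat u_j)\le A_j(u_j)\le h_j+p_j\le\hat h_j+p_j,\qquad A_j(\hat u_j)\le B_j(\hat u_j).$$
Thus $A_j(\hat u_j)\le\hat H_{j0}\le B_j(\hat u_j)$, and (4) and (6) hold. Finally,
$$t_{j+1}\le\hat t_{j+1}=\tau_j(\hat u_j)\le\bar u_{j+1},\qquad \hat h_{j+1}=\Gamma_j(\hat u_j,\hat h_j+p_j)\ge\Gamma_j(u_j,h_j+p_j)\ge h_{j+1}.$$
This completes the induction. ∎

**Proof of Theorem 1.** By Lemma 2, every feasible scheme is feasible to (HOPr). Conversely, apply Lemma 3 to a feasible solution of (HOPr). Since $t_j+d_j=u_j\le\bar u_j$, induction in (10) gives $\hat u_j=u_j$ and $\hat d_j=d_j$. Neither (8) nor this argument uses any property of $\mathcal P_j$. ∎

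**Proof of Proposition 2.** For convex $f$, the quotient $\sigma$ does not increase from one interval to the next interval on its right. By (15), each segment map is convex and increasing, so its inverse is concave and increasing.

Hence $u_j$, all $T_{jr}$ and all $\theta_{jr}$ are concave in $t_{j+1}$. It follows that $F_{jr}=f_{jr}(\theta_{jr})$ is convex in $t_{j+1}$. Therefore the relaxed head balance and the constraint $t_j\le\tau_j^{-1}(t_{j+1})$ are convex. The remaining temperature constraints say that $t_{j+1}$ lies in the interval $\tau_j(U_j)$.

With $\psi_j(d)=\gamma_jd$, the objective is $\sum_j\big[c_j+\gamma_j(\tau_j^{-1}(t_{j+1})-t_j)\big]$. It is separable and concave. If all $k_{jr}=0$, each $\tau_j$ is affine. ∎

**Proof of Lemma 4.** Fix a segment. Cover $[a/7,a]$ by $O(M)$ consecutive intervals of the form $[\lambda,(1+1/M)\lambda]$. On each convex or concave piece of $f$, the right derivative of the segment map is monotone, by (15). Cut the piece where this derivative passes from one interval of the cover to another. This gives $O(N^FM)$ cuts. Between consecutive cuts, the difference quotients are averages of the derivative, so they lie in one interval of the cover.

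Pull all the cuts of pipe $j$ back to the $u$-axis by the bijections of Lemma 1. On each resulting subinterval $I$ of $U_j$, let $\lambda_I$ be the product of the $N_j$ lower bounds. Difference quotients multiply under composition, so this is a slope table. If all $k_{jr}=0$, then $\tau_j$ is affine and no cut is needed. ∎

**Proof of Lemma 5.** The operation $\oplus$ distributes over maxima, and
$$(\lambda\mathbf 1_I)\oplus(\lambda'\mathbf 1_{I'})=\min\{\lambda,\lambda'\}\mathbf 1_{I+I'}.$$
So $\mu\oplus\omega$ is a profile, and for $\lambda>0$,
$$\{\mu\oplus\omega\ge\lambda\}=\{\mu\ge\lambda\}+\{\omega\ge\lambda\}.\tag{16}$$

(a) By symmetry, assume $\max_I\mu\le\max_{I'}\omega=\omega(d)$, where $d\in I'$. Then $(\mu\oplus\omega)(x+d)\ge\mu(x)$ for all $x\in I$, including poles. Hence $(\mu\oplus\omega)[I+I']\ge\mu[I]$.

(b) By (16), the convolution of two unimodal profiles is unimodal. Distributivity then gives the claim about peaks. The set $\{\mu\ge\lambda\}$ has at most $m$ components. Adding the interval $\{\omega\ge\lambda\}$ lengthens each by at most the length of that interval. Thus
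$$|\{\mu\oplus\omega\ge\lambda\}|\le|\{\mu\ge\lambda\}|+m\,|\{\omega\ge\lambda\}|.$$
Integrate over $\lambda>0$.

(c) Choose a maximizer of each of the $m$ unimodal profiles, and order these points as $x_1\le\dots\le x_m$. Then $\mu$ is nondecreasing up to $x_1$ and nonincreasing from $x_m$ on. On $[x_i,x_{i+1}]$ it is a maximum of monotone functions, hence quasiconvex. It takes finitely many values, so it has a minimizer $y_i$ there. It is nonincreasing on $[x_i,y_i]$ and nondecreasing on $[y_i,x_{i+1}]$. Cut at the points $y_i$. ∎

**Proof of Lemma 6.** *Peaks.* Suppose $\mu_j^{\rm in}$ has $m_j$ peaks, where $m_1=1$. Restriction to an interval preserves unimodality. So $\mu_j^{\rm out}$ has $m_j+1$ peaks, by Lemma 5(b).

Cut $U_j$ at the at most $m_j$ points given by Lemma 5(c), and at the $K_j-1$ cuts of the slope table. Each closed piece contributes one unimodal profile to $\mu_{j+1}^{\rm in}$. So we may take $m_{j+1}=m_j+K_j$. Hence every profile in (14) has $K+1$ peaks. It also has at most $K+1$ poles, since a unimodal profile has at most one.

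*Mass.* A change of variables on each interval of the slope table gives
$$\mu_{j+1}^{\rm in}[\tau_j(I')]\ge\mu_j^{\rm out}[I'],\qquad \|\mu_{j+1}^{\rm in}\|\le(1+1/M)^{N_j}\|\mu_j^{\rm out}\|,\tag{17}$$
for every compact interval $I'\subset U_j$. Here we also use that poles are mapped to poles.

By Lemma 5(b) and (13),
$$\|\mu_j^{\rm out}\|\le\|\mu_j^{\rm in}\|+(K+1)\kappa n\Lambda.$$
Since $(1+1/M)^M<3$, it follows that $\|\mu_j^{\rm out}\|\le3(K+1)\kappa n^2\Lambda$. This bounds $|G_j|$.

*Construction.* Let $J(\mu)$ be the number of points with $\mu(x)>\mu(x-)$ plus the number with $\mu(x)>\mu(x+)$. This count is subadditive under maxima. Cutting a profile into closed pieces adds at most 2 per cut to the total.

For a unimodal profile, $J$ counts the distinct left endpoints and the distinct right endpoints of its superlevel sets. These endpoints are monotone in the level. So (16) gives $J(\mu\oplus\omega)\le J(\mu)+J(\omega)$ for unimodal $\mu,\omega$.

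Now cut $\mu_j^{\rm in}$ into at most $K+1$ unimodal pieces, convolve each with $\omega_j$, and take the maximum. As $J(\omega_j)\le2\Lambda$, this raises $J$ by $O(K\Lambda)$. The other steps in (14) add $O(K)$. Hence $J=O(nK\Lambda)$ throughout.

Cuts are found by a scan, unimodal convolutions by merging lists of levels, and maxima by a sweep. Each jump point is mapped through $\tau_j$ in $O(N_j)$ operations. One more scan produces $G_j$. Summing over $j$ gives the stated bound. ∎

**Proof of Lemma 7.** Put $t'_j=\tau_{j-1}(v_{j-1})$. We construct the $v_j$ so that
$$t_j\le t'_j,\qquad \mu_j^{\rm in}[t_j,t'_j]\ge n-j+1.\tag{18}$$
For $j=1$ this holds because $t'_1=t_1$ is a pole.

Assume (18) for $j$. Let
$$I'=[E_j((l_j-1)\delta),\,E_j(l_j\delta)],\qquad v^+=t'_j+E_j(l_j\delta).$$
The left endpoint of $I'$ is at least $d_j$. Hence $[t_j,t'_j]+I'\subset[u_j,v^+]$. We claim that some $v_j\in G_j\cap[u_j,v^+]$ satisfies
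$$\mu_j^{\rm out}[u_j,v_j]\ge n-j.\tag{19}$$

If $[u_j,v^+]$ contains a pole of $\mu_j^{\rm out}$, take $v_j$ to be that pole.

Otherwise $v^+<\bar u_j$, because $u_j\le\bar u_j$ and $\bar u_j$ is a pole. So $[u_j,v^+]\subset U_j$. Lemma 5(a), (13) and (18) now give
$$R_j(v^+)-R_j(u_j)\ge n-j+1\ge1.$$
Let $v_j$ be the grid point of index $\lfloor R_j(v^+)\rfloor$. Then $v_j\le v^+$, and
$$R_j(v_j)>R_j(v^+)-1\ge R_j(u_j)+n-j.$$
This proves $v_j>u_j$ and (19).

In both cases, (17) and (19) give (18) for $j+1$. ∎

**Proof of Theorem 2.** *Successful rounds give feasible schemes.* Tracing back (11) and (12) produces a solution of (9), with the grid points as the $u_j$ and the values $V_j$ as the $h_{j+1}$. By Lemma 3, the returned scheme is feasible. Its cost is at most $s\delta$, and
$$s\delta\le\Lambda\delta\le\beta\Big(1+\frac{\varepsilon(3n+1)}{6n}\Big)<2\beta.\tag{20}$$
In particular, an infeasible instance is reported correctly.

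*Rounds with $\beta\ge C^*$ succeed.* Take an optimal scheme. It satisfies (9), by Lemmas 2 and 3. Put
$$i_j=\lceil c_j/\delta\rceil,\qquad l_j=\lceil\psi_j(d_j)/\delta\rceil+1,\qquad s_j=\sum_{j'\le j}(i_{j'}+l_{j'}).$$
Then $s_n\le C^*/\delta+3n\le\Lambda$. Let $v_j\ge u_j$ be the points given by Lemma 7.

We claim that $V_j(v_j,s_j)\ge h_{j+1}$. This is true for $j=0$. If it is true for $j-1$, then (11) gives $W_j(v_j,s_{j-1}+l_j)\ge h_j$. Hence
$$y:=W_j(v_j,s_{j-1}+l_j)+P_j(i_j\delta)\ge h_j+p_j\ge A_j(u_j)\ge A_j(v_j).$$
By (12) and Lemma 2,
$$V_j(v_j,s_j)\ge\Gamma_j(v_j,y)\ge\Gamma_j(u_j,h_j+p_j)\ge h_{j+1}.$$
So the round succeeds, at a cost of at most $s_n\delta\le C^*+\varepsilon\beta/2$.

*Conclusion.* If $C^*=0$, an optimal scheme satisfies (9) with $p_j=P_j(0)$ and $d_j=E_j(0)$. Step 2 then returns a scheme of cost zero, by Lemma 3.

If $C^*>0$, Step 3 reaches a guess $\beta\in[C^*,2C^*)$. The scheme of that round costs at most $(1+\varepsilon)C^*$. By (20), every round with $\beta\le C^*/2$ fails, so the algorithm stops. ∎

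**Proof of Theorem 3.** (i) The set $U_j$ is described by $O(N_j^2)$ monotone scalar inequalities. With Lemma 4, this bounds Steps 1 and 2. The number of rounds follows from the proof of Theorem 2.

Evaluating $\tau_j,A_j,B_j$ and $\Phi_{jN_j}$ on $G_j$ takes $O(N_j|G_j|)$ operations. For fixed $s,l,v$, the admissible points $v'$ in (11) form a final segment of the sorted grid $G_{j-1}$. Using suffix maxima, (11) and (12) therefore take $O((|G_{j-1}|+|G_j|)\Lambda^2)$ operations. Sum over $j$, and apply Lemma 6 with $\Lambda=O(n/\varepsilon)$.

(ii) Here $\kappa=1$, and $E_j$ is explicit. Evaluating $P_j$ is a mixed integer linear program with two integer variables. Such programs are solvable in polynomial time when the number of integer variables is fixed (Lenstra 1983).

Fix the pump counts, the set of lit furnaces and the linear pieces used by an optimal scheme. What remains is a rational linear program of polynomial size with value $C^*$. So $C^*$ has polynomial bit length. The same holds for $\overline C$, and the number of rounds is polynomial.

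It remains to bound the lengths of the numbers. Each $\theta_{jr}(u)$ is increasing, so $\tau_j$ and $\Phi_{jr}$ have $O(N^FN_j)$ linear pieces, with coefficients of polynomial length. All scalar equations can therefore be solved exactly. Applying one such affine piece, or its inverse, adds only a polynomial number of bits to a rational number. The following quantities thus have polynomial length.

- The endpoints of the $U_j$, the cuts of the slope tables and the numbers $\lambda_I$. They arise from polynomially many such steps.
- The finite nonzero values of the profiles. Each is some $w_i$ divided by at most $n$ numbers $\lambda_I$.
- The jump points of the profiles. By (14) and (16), each comes from $t_1$ or an endpoint in a slope table, through at most $n$ additions of values $E_j(i\delta)$ and at most $n$ maps $\tau_j$.
- The grid points. Each comes from the preceding numbers by a sum of polynomially many products and one division. Grid points are not used to build later profiles.
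- The entries of (11) and (12), and the numbers in the forward pass. Each entry is a sum of $O(n)$ numbers of polynomial length. The forward pass uses $O(n)$ successive additions and affine maps.

So every operation takes polynomial time. ∎

**Proof of Proposition 3.** Let $n$ be even, and let $w_1\le\dots\le w_n$ be positive integers with sum $2S$. It is NP-complete to decide whether some $n/2$ of them sum to $S$ (Garey and Johnson 1979, problem SP12). Put
$$Q=w_n+1,\qquad z_j=(Q-w_j)/w_j,\qquad z_{n+1}=0.$$
The sequence $z_j$ is nonincreasing.

Use $n$ level pipes of one segment each, with $a=1$, $b=k=0$ and
$$f_j(\theta)=(z_j-z_{j+1})(2S-\theta).$$
There are no pumps. Furnace $j$ has load limit $w_j$ and costs $1+d/(8S)$ for $0<d\le w_j$. Let $t_1=0$, let all temperatures lie in $[0,2S]$, and require $t_{n+1}\ge S$. Let heads lie in $[0,h_1]$, where
$$h_1=2Sz_1-(nQ/2-S).$$
This is positive, since $2Sz_1\ge\sum_jw_jz_j=nQ-2S>0$.

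The friction losses are nonnegative and sum to $2Sz_1-\sum_jz_jd_j$. Hence rises $d_j\in[0,w_j]$ are feasible exactly when
$$\sum_jd_j\ge S,\qquad \sum_jz_jd_j\ge nQ/2-S.$$
Running all furnaces at full load is feasible.

For any feasible scheme, the set $X$ of lit furnaces satisfies
$$\sum_{j\in X}w_j\ge S,\qquad \sum_{j\in X}(Q-w_j)\ge nQ/2-S.$$
Adding these gives $|X|\ge n/2$, with equality only if $\sum_{j\in X}w_j=S$. So $C^*\ge n/2+1$ for a no-instance.

For a yes-instance, running the chosen furnaces at full load gives $C^*\le n/2+1/8$. Since $(1+1/n)(n/2+1/8)<n/2+1$, an FPTAS with $\varepsilon=1/n$ would distinguish the two cases in polynomial time. ∎
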